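# Tight rates for random and cyclic scan multi-marginal Sinkhorn under log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-marginal Sinkhorn algorithm, or iterative proportional fitting, solves an entropic optimal transport problem with $K$ marginals by matching one marginal at a time. For $K\ge3$, the available general geometric rates degrade exponentially in $1/\varepsilon$, the inverse of the regularization parameter. We consider log-concave marginals with bounded support, and smooth costs in which each variable has bounded total interaction with the others. We prove that the random scan version halves the error every $O(K/\varepsilon)$ updates, and the usual cyclic version every $O(K^3/\varepsilon)$ updates. Both bounds are attained on the Wasserstein barycenter problem, where no choice of updates, even an adaptive one, improves on the order $K/\varepsilon$. The rates extend to a class of marginals which are not log-concave, and to fine discretizations. The main step is a quadratic growth inequality for the dual problem whose constant does not depend on $K$.

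**Keywords.** Multi-marginal optimal transport, Sinkhorn algorithm, Iterative proportional fitting, Block coordinate descent, Displacement convexity, Iteration complexity.

## 1. Introduction

Fix $K\ge2$, open convex sets $\mathcal X_k\subseteq\mathbb R^{d_k}$ and probability distributions $\mu_k$ on $\mathcal X_k$, for $k=1,\dots,K$. Write $\mathcal X=\prod_k\mathcal X_k$ and $\mu=\bigotimes_k\mu_k$, and let $\gamma_k$ denote the $k$-th marginal of a distribution $\gamma$ on $\mathcal X$. For a bounded function $U:\mathcal X\to\mathbb R$, the entropic multi-marginal transport problem is to find
$$
\gamma^*=\arg\min\Big\{\int U\,d\gamma+\mathrm{KL}(\gamma\|\mu)\ :\ \gamma_k=\mu_k\text{ for all }k\Big\}. \tag{1.1}
$$
Typically $U=c/\varepsilon$ for a cost $c$ and a small $\varepsilon>0$. The problem appears in the computation of Wasserstein barycenters, in fluid dynamics and in inference from aggregate data [5, 19]. Our running example is the barycenter cost [1],
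$$
U(x)=\frac1{2\varepsilon}\sum_{k=1}^K\|x_k-\bar x\|^2=\frac1{2K\varepsilon}\sum_{j<k}\|x_j-x_k\|^2,\qquad \bar x=\frac1K\sum_kx_k. \tag{1.2}
$$

To bounded measurable potentials $\psi=(\psi_1,\dots,\psi_K)$ we associate the probability distribution $\gamma^\psi\propto\exp(\sum_k\psi_k(x_k)-U(x))\,\mu(dx)$ and the dual objective
$$
F(\psi)=\log\int e^{\sum_k\psi_k-U}\,d\mu-\sum_k\int\psi_k\,d\mu_k .
$$
This objective has a minimizer $\psi^*$, and $\gamma^*=\gamma^{\psi^*}$. The optimality gap is a Kullback–Leibler divergence:
$$
\bar F(\psi):=F(\psi)-F(\psi^*)=\mathrm{KL}(\gamma^*\|\gamma^\psi).
$$
When the other potentials are frozen, $F$ is minimized in $\psi_k$ by
$$
S_k(\psi)(x_k)=-\log\int\exp\Big(\sum_{j\ne k}\psi_j(x_j)-U(x)\Big)\,\mu_{-k}(dx_{-k}), \tag{1.3}
$$
where the subscript $-k$ means that the $k$-th factor is left out. The Sinkhorn algorithm iterates this update.

> **Algorithm 1.1 (Multi-marginal Sinkhorn).** Start from potentials $\psi^{(0)}$. For $n=0,1,2,\dots$:
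>
> 1. Select an index $k_n$. In the *random scan*, the $k_n$ are independent and uniform on $\{1,\dots,K\}$. In the *cyclic scan*, $k_n=1+(n\bmod K)$.
> 2. Obtain $\psi^{(n+1)}$ from $\psi^{(n)}$ by replacing its $k_n$-th component with $S_{k_n}(\psi^{(n)})$.

We measure complexity by the number of updates. The price of one update depends on the structure of $U$. For (1.2), $e^{-U(x)}$ is proportional to $\int\prod_ke^{-\|x_k-z\|^2/2\varepsilon}dz$, so an update takes two Gaussian convolutions whatever the value of $K$.

**Convergence analysis of the Sinkhorn algorithm.** Algorithm 1.1 is one of three classical coordinate-wise schemes acting on probability distributions, along with Coordinate Ascent Variational Inference (CAVI) and the Gibbs sampler. Building on [3], Lavenant and Zanella [21] showed that under log-concavity random scan CAVI needs a number of updates proportional to $K$ times a condition number. The same was then proved for the Gibbs sampler [4]. The bounds for cyclic CAVI discussed in [21] are worse by polynomial factors. We establish the corresponding picture for the Sinkhorn algorithm, with matching lower bounds for both scans.

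For $K\ge3$ and bounded costs, convergence of the cyclic scan was proved in [14]. Carlier [7] obtained a contraction factor per sweep of the form $1-e^{-O(K\|U\|_\infty)}/K$. The geometric rates for greedy scans [20] and for more general constraints [15] also involve exponentials of $\|U\|_\infty$. The bounds that are polynomial in $K$ and $1/\varepsilon$, such as [17, 22], are sublinear in the number of updates.

For $K=2$, geometric rates polynomial in $\varepsilon$ were proved by Chizat, Delalande and Vaškevičius [10] and by Chiarini, Conforti, Greco and Tamanini [9]; see also [13]. These are the results closest to ours. Their arguments exploit the fact that, with two marginals, all constraints but one hold at every iterate. To our knowledge, no geometric rate polynomial in $K$ and $1/\varepsilon$ was known for a general class of multi-marginal costs.

Our analysis rests on the inequality
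$$
\bar F(\psi)\ \ge\ \frac1A\sum_{k=1}^K\operatorname{Var}_{\mu_k}(\psi_k-\psi_k^*), \tag{1.4}
$$
with $A$ of order $1/\varepsilon$ and independent of $K$. Treating $(x_k,x_{-k})$ as a two-marginal problem can only bound each term of the sum by the whole gap, which loses a factor $K$. Instead we displace all the factors at once by optimal transport, as in [3, 21]. Such a displacement cannot increase the dependence between the coordinates of $\gamma^*$, and semiconcavity of $U$ splits the rest of its cost into $K$ separate terms. Each term is then controlled by the geodesic convexity of the entropy.

**Related works and techniques.** Pushing a coupling through a product of kernels and applying data processing is the *shadow* construction of Eckstein and Nutz [16]. Lemma 4.1 is a second-order version of it. Tilting a marginal by a small multiple of its potential is an idea from the work of Delalande and Mérigot on stability of transport maps [12], also used in [10]. Inequality (4.3) is a variant of the transport inequality with Bregman cost of [6, 11].

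Our lower bound for the cyclic scan reduces to the quadratic function which Sun and Ye [24] used to separate cyclic from randomized coordinate descent. What we add is that this worst case occurs in the barycenter problem.

Section 2 contains the statements, and Section 3 the standard tools. The upper bounds are proved in Section 4 and the lower bounds in Section 5. The appendices treat discrete marginals and the limit $\varepsilon\to0$.

## 2. Main results

We write $\operatorname{osc}f=\sup f-\inf f$. The cost need not be convex or a sum of pair interactions.

**Assumption 2.1.** The function $U$ is of class $C^1$ with bounded gradient, and there are $\omega,L\ge0$ with the following properties. For all $k$ and $x_{-k}$, the function $x_k\mapsto U(x)$ has oscillation at most $\omega$. For all $x,y\in\mathcal X$,
$$
U(y)\le U(x)+\nabla U(x)^\top(y-x)+\frac L2\|y-x\|^2. \tag{2.1}
$$

**Assumption 2.2.** There are $\alpha,b,P\ge0$ such that each $\mu_k$ has a Lebesgue density proportional to $e^{-V_k-g_k}$ on $\mathcal X_k$, where $V_k+\frac\alpha2\|\cdot\|^2$ is finite and convex and $0\le g_k\le b$. Moreover $\mu_k$ satisfies the Poincaré inequality $\operatorname{Var}_{\mu_k}(\varphi)\le P\int\|\nabla\varphi\|^2d\mu_k$ for all bounded Lipschitz $\varphi$.

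The main case is that of log-concave marginals, for which $\alpha=b=0$. One can then take $P=R^2/\pi^2$ if the sets $\mathcal X_k$ have diameter at most $R$ [18]. We define the condition number and the rate
$$
\kappa=(1+\omega)(1+\alpha P)+LP,\qquad\qquad\lambda^*=\frac{e^{-2b}}{125\,\kappa}.
$$
Neither $K$ nor the dimensions $d_k$ appear in them. For $U=c/\varepsilon$, the number $\kappa$ is affine in $1/\varepsilon$.

We call $\psi$ *admissible* if $\operatorname{osc}\psi_k\le\omega$ for all $k$. The standard initialization $\psi^{(0)}=0$ is admissible. Since $\operatorname{osc}S_k(\psi)\le\omega$ for every $\psi$, the updates preserve admissibility, and any bounded initialization becomes admissible once every index has been selected.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $\psi^{(0)}$ be admissible.*

*(a) For the random scan and every $n\ge0$,*
$$
\mathbb E\big[\bar F(\psi^{(n)})\big]\le\Big(1-\frac{\lambda^*}K\Big)^n\bar F(\psi^{(0)}).
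$$

*(b) For the cyclic scan and every number $m\ge0$ of sweeps,*
$$
\bar F(\psi^{(mK)})\le\Big(1-\frac{\lambda^*}{K^2}\Big)^m\bar F(\psi^{(0)}).
$$

The distribution $\gamma^*$ minimizes $\mathrm{KL}(\cdot\|\gamma^0)$ among couplings of the $\mu_k$, where $\gamma^0\propto e^{-U}\mu$. Hence $\bar F(0)\le\mathrm{KL}(\mu\|\gamma^0)\le\operatorname{osc}U\le K\omega$. Together with Markov's inequality, this gives the following counts.

**Corollary 2.4.** *In the setting of Theorem 2.3, let $\psi^{(0)}=0$ and $\delta,\delta'\in(0,1)$. The random scan satisfies $\mathrm{KL}(\gamma^*\|\gamma^{\psi^{(n)}})\le\delta$ with probability at least $1-\delta'$ as soon as*
$$
n\ge\frac K{\lambda^*}\log\frac{K\omega}{\delta\delta'}.
$$
*The cyclic scan reaches the same accuracy as soon as $n\ge K+\frac{K^3}{\lambda^*}\log\frac{K\omega}\delta$.*

**Remark 2.5 (Pairwise quadratic costs).** Let $U(x)=\frac1{2\varepsilon}\sum_{j<k}w_{jk}\|x_j-x_k\|^2$, with symmetric weights of any sign such that $\sum_{j\neq k}|w_{jk}|\le\Delta$ for all $k$. Suppose that the marginals are log-concave and supported in a common set of diameter $R$. We can take $\omega=\Delta R^2/(2\varepsilon)$ and $L=2\Delta/\varepsilon$, so that
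$$
\kappa\le1+\Delta R^2/\varepsilon .
$$
The barycenter cost has $\Delta\le1$, and a chain or cycle with unit weights has $\Delta\le2$.

The dependence on $K$ and on $\varepsilon$ in Theorem 2.3 cannot be improved.

**Theorem 2.6.** *Let $K\ge2$ and $0<\varepsilon\le10^{-3}$. Let each $\mu_k$ be uniform on $(0,1)$, and let $U$ be the barycenter cost (1.2), so that Theorem 2.3 applies with $\omega=1/(2\varepsilon)$ and $\lambda^*\ge\varepsilon/125$. The following holds with a universal constant $C$, each initialization being admissible and such that $\bar F(\psi^{(0)})>0$.*

*(a) For every $n$, there is $\psi^{(0)}$ for which the random scan satisfies*
$$\mathbb E[\bar F(\psi^{(n)})]\ge\tfrac12e^{-C\varepsilon n/K}\,\bar F(\psi^{(0)}).$$

*(b) For every $m$, there is $\psi^{(0)}$ for which the cyclic scan satisfies*
$$\bar F(\psi^{(mK)})\ge\tfrac12e^{-C\varepsilon m/K^2}\,\bar F(\psi^{(0)}).$$

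*(c) There is $\psi^{(0)}$ such that $\bar F(\psi^{(n)})\ge\frac12\bar F(\psi^{(0)})$ for every $n\le K/(C\varepsilon)$ and every sequence of indices.*

On this problem, the worst-case number of updates needed to gain a fixed factor in accuracy is therefore $\Theta(K/\varepsilon)$ for the random scan and $\Theta(K^3/\varepsilon)$ for the cyclic scan. The rates also hold for the discrete problems that are solved in practice, provided the mesh is fine enough.

**Corollary 2.7.** *Let Assumptions 2.1 and 2.2 hold, and let $\|\nabla_kU\|\le G$ for all $k$. Let $\sigma_k:\mathcal X_k\to\mathcal X_k$ be measurable maps, for instance roundings to a grid, such that $\|\sigma_k(x)-x\|\le1/(2KG)$. Then Theorem 2.3 holds for the marginals $(\sigma_k)_\#\mu_k$, with $\lambda^*$ divided by a universal constant.*

**Remark 2.8 (Two marginals).** When $K=2$, only $\mu_1$ needs to satisfy Assumption 2.2, and $\mu_2$ can be arbitrary. Every update of $\psi_1$ that follows an update of $\psi_2$ then multiplies the gap by at most $1-\lambda^*$; see the end of Section 4. In [10], the contraction factor is $1-\Theta(\varepsilon^2)$ for a marginal with bounded log-density, and improves to $1-\Theta(\varepsilon)$ in some cases. Here the factor $1-\Theta(\varepsilon)$ holds from the start for every cost covered by Assumption 2.1.

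**Remark 2.9 (Unbounded supports).** The condition $\omega<\infty$ excludes quadratic costs on the whole of $\mathbb R^d$, and we do not prove a rate for Algorithm 1.1 in that case. One can however truncate. Conditioning a $1$-strongly log-concave marginal on the ball of radius $\sqrt d+\sqrt{2\log(1/\delta)}$ around its mean preserves log-concavity and changes it by at most $\delta$ in total variation. For centered marginals and the cost (1.2), the truncated problem has $\kappa=O(1+(d+\log(1/\delta))/\varepsilon)$.

## 3. Background results and notation

**Divergences.** We use the data processing inequality, the bound $\mathrm{KL}\le\chi^2$, and the variational inequality
$$
\log\int e^f\,d\gamma\ge\int f\,d\eta-\mathrm{KL}(\eta\|\gamma) \tag{3.1}
$$
for bounded $f$. If $\eta$ has marginals $\nu_1,\dots,\nu_K$ and $\nu=\bigotimes_k\nu_k$, then
$$
\mathrm{KL}(\eta\|\mu)=\mathrm{KL}(\eta\|\nu)+\sum_k\mathrm{KL}(\nu_k\|\mu_k). \tag{3.2}
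$$
The Hellinger distance is defined by $\mathrm H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. It is a metric, it does not increase under marginalization, and $\mathrm H^2(p,q)\le\mathrm{KL}(p\|q)$.

**Potentials.** This paragraph is valid for arbitrary marginals. Since $U$ is bounded, there are bounded potentials $\psi^*$ with $\psi_k^*=S_k(\psi^*)$ for all $k$, and $\gamma^*=e^{\sum_k\psi_k^*-U}\mu$. Any coupling of the $\mu_k$ whose density has this form, with bounded potentials, is the unique solution of (1.1). See [8, 14].

We use the formula $\psi_k^*=S_k(\psi^*)$ to define $\psi_k^*$ at every point of $\mathcal X_k$. Under Assumption 2.1, $\psi^*$ is then admissible. Differentiating (1.3) shows that $\psi_k^*$ is $C^1$, with bounded gradient
$$
\nabla\psi_k^*(x_k)=\mathbb E[\nabla_kU(X)\mid X_k=x_k],\qquad X\sim\gamma^*. \tag{3.3}
$$

Let $\psi=\psi^*+f$, so that $\gamma^\psi\propto e^{\sum_kf_k}\gamma^*$. With the notation $\Phi_\gamma(h)=\log\int e^hd\gamma-\int h\,d\gamma$, direct computation gives
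$$
\bar F(\psi)=\Phi_{\gamma^*}\Big(\sum_kf_k\Big),\qquad\quad
\bar F(\psi)+\mathrm{KL}(\gamma^\psi\|\gamma^*)=\sum_k\int f_k\,d(\gamma^\psi_k-\mu_k). \tag{3.4}
$$
If $\psi^+$ is obtained from $\psi$ by updating the index $k$, then $\gamma^{\psi^+}=\frac{d\mu_k}{d\gamma_k^\psi}(x_k)\,\gamma^\psi$. Hence $\gamma_k^{\psi^+}=\mu_k$ and
$$
F(\psi)-F(\psi^+)=\mathrm{KL}(\mu_k\|\gamma_k^\psi)=\mathrm{KL}(\gamma^{\psi^+}\|\gamma^\psi). \tag{3.5}
$$

**Optimal transport on a factor.** Let $p,p'$ be absolutely continuous distributions on $\mathcal X_k$ with finite second moments. Let $T$ be the optimal map from $p$ to $p'$ for the quadratic cost, and let $p_t=((1-t)\mathrm{Id}+tT)_\#p$. Suppose that $\rho\propto e^{-V_k}$, with $V_k+\frac\alpha2\|\cdot\|^2$ convex. Geodesic convexity of the entropy and semiconvexity of the potential energy [2, Section 9.3] give, for $t\in[0,1]$,
$$
\mathrm{KL}(p_t\|\rho)\le(1-t)\,\mathrm{KL}(p\|\rho)+t\,\mathrm{KL}(p'\|\rho)+\frac\alpha2t(1-t)W_2^2(p,p'). \tag{3.6}
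$$
A Poincaré inequality implies finite second moments. It also implies a transport inequality, see [23]. We include the short proof of the version that we need.

**Lemma 3.1.** *Let $p$ be absolutely continuous with Poincaré constant $P'$, and let $p'=(1+\xi)p$, where $\int\xi\,dp=0$ and $|\xi|\le1/2$. Then $W_2^2(p,p')\le2P'\int\xi^2dp$.*

*Proof.* For bounded Lipschitz $\varphi$, let $\varphi_t(x)=\inf_y\{\varphi(y)+\|x-y\|^2/(2t)\}$ and $\varphi_0=\varphi$. This function is bounded and Lipschitz in $(t,x)$, and $\partial_t\varphi_t=-\frac12\|\nabla\varphi_t\|^2$ almost everywhere. By Kantorovich duality, $\frac12W_2^2(p,p')$ is the supremum over $\varphi$ of $\int\varphi_1dp'-\int\varphi_0\,dp$; see [25].

Put $I_t=\int\|\nabla\varphi_t\|^2dp$. By the Cauchy–Schwarz and Poincaré inequalities, for almost every $t\in(0,1)$,
$$
\frac d{dt}\int\varphi_t\,(1+t\xi)\,dp\le-\frac{I_t}4+\Big(P'I_t\int\xi^2dp\Big)^{1/2}\le P'\int\xi^2dp .
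$$
Integrating in $t$ gives the claim. ∎

## 4. Proof of the upper bounds

By (3.5), an update lowers the gap by the error on the selected marginal. We must therefore bound the gap by the sum of these errors, and we do so through (1.4).

The first lemma reduces (1.4) to $K$ problems, each involving a single factor. For $x,y\in\mathcal X_k$, set
$$
B_k(x,y)=\psi_k^*(x)+\nabla\psi_k^*(x)^\top(y-x)-\psi_k^*(y)+\frac L2\|y-x\|^2 .
$$
For a bounded function $f$ on $\mathcal X_k$, define
$$
\mathcal E_k(f)=\sup\Big\{\int f\,d(\nu-\mu_k)-\mathrm{KL}(\nu\|\mu_k)-\mathbb E[B_k(X,Y)]\Big\}.
$$
The supremum is over pairs of $\mathcal X_k$-valued random variables with $X\sim\mu_k$ and $\mathbb E\|Y-X\|^2<\infty$, and $\nu$ denotes the law of $Y$. The choice $Y=X$ shows that $\mathcal E_k\ge0$.

**Lemma 4.1.** *Under Assumption 2.1, for arbitrary marginals and bounded $f=(f_1,\dots,f_K)$,*
$$
\bar F(\psi^*+f)\ge\sum_{k=1}^K\mathcal E_k(f_k).
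$$

*Proof.* For each $k$, fix a pair as in the definition of $\mathcal E_k$. Let $\nu_k$ be the law of its second component, and $\mathsf M_k$ the conditional law of the second component given the first. We may assume that $\mathrm{KL}(\nu_k\|\mu_k)<\infty$.

Draw $X\sim\gamma^*$. Given $X$, draw $Y_k\sim\mathsf M_k(X_k,\cdot)$ independently for $k=1,\dots,K$, and let $\eta$ be the law of $Y$. The product kernel $\bigotimes_k\mathsf M_k$ maps $\gamma^*$ to $\eta$, and maps $\mu$ to $\nu=\bigotimes_k\nu_k$. By data processing,
$$
\mathrm{KL}(\eta\|\nu)\le\mathrm{KL}(\gamma^*\|\mu)=\mathbb E\Big[\sum_k\psi_k^*(X_k)-U(X)\Big].
$$
We also have $\mathrm{KL}(\eta\|\gamma^*)=\mathrm{KL}(\eta\|\mu)+\mathbb E[U(Y)-\sum_k\psi_k^*(Y_k)]$. Combining these two relations with (3.2),
$$
\mathrm{KL}(\eta\|\gamma^*)\le\sum_k\mathrm{KL}(\nu_k\|\mu_k)+\mathbb E[U(Y)-U(X)]+\sum_k\mathbb E[\psi_k^*(X_k)-\psi_k^*(Y_k)]. \tag{4.1}
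$$

Given $X_k$, the variable $Y_k$ is independent of $X_{-k}$. So (3.3) yields $\mathbb E[\nabla_kU(X)\mid X_k,Y_k]=\nabla\psi_k^*(X_k)$. By (2.1),
$$
\mathbb E[U(Y)-U(X)]\le\sum_k\mathbb E\Big[\nabla\psi_k^*(X_k)^\top(Y_k-X_k)+\frac L2\|Y_k-X_k\|^2\Big].
$$
Inserting this in (4.1) gives
$$
\mathrm{KL}(\eta\|\gamma^*)\le\sum_k\Big(\mathrm{KL}(\nu_k\|\mu_k)+\mathbb E[B_k(X_k,Y_k)]\Big).
$$
Finally, (3.1) and (3.4) give $\bar F(\psi^*+f)\ge\sum_k\int f_k\,d(\nu_k-\mu_k)-\mathrm{KL}(\eta\|\gamma^*)$. We conclude by optimizing over each of the $K$ pairs separately. ∎

It remains to bound $\mathcal E_k$ from below. For $U=c/\varepsilon$, the general bound on the Hessian of $\psi_k^*$ is of order $\varepsilon^{-2}$, so a pointwise estimate of $B_k$ would lose a factor $1/\varepsilon$. To avoid this, we move only a part of $\mu_k$, chosen so that its log-density contains a multiple of $\psi_k^*$. The average of $B_k$ is then controlled by an entropy.

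**Lemma 4.2.** *Let Assumption 2.1 hold, and let $\mu_k$ satisfy Assumption 2.2. If $\operatorname{osc}f\le2\omega$, then*
$$
\mathcal E_k(f)\ge\frac1A\operatorname{Var}_{\mu_k}(f),\qquad\text{where }A=4e^{2+2b}\kappa .
$$

*Proof.* Let $\tau=1+\omega$ and $\theta=e^{-1-b}$. Define
$$
w=\exp\Big(\frac{\psi_k^*-\sup\psi_k^*}\tau+g_k-b\Big),\qquad a=\int w\,d\mu_k,\qquad p=\frac{w\,\mu_k}a .
$$
Then $\theta\le w\le1$ and $p\propto e^{\psi_k^*/\tau}\rho$, where $\rho\propto e^{-V_k}$. Since $a\operatorname{Var}_p(\varphi)=\min_z\int(\varphi-z)^2w\,d\mu_k$, every bounded $\varphi$ satisfies
$$
\theta\operatorname{Var}_{\mu_k}(\varphi)\le a\operatorname{Var}_p(\varphi)\le\operatorname{Var}_{\mu_k}(\varphi). \tag{4.2}
$$
As $\mu_k\le ap/\theta$, it follows that $p$ has Poincaré constant at most $P/\theta$.

Let $r=\theta/(2\kappa)$, $\xi=r(f-\int f\,dp)$ and $p'=(1+\xi)p$. We have $|\xi|\le2\omega r\le\theta<1/2$. Write $\chi^2=\int\xi^2dp=r^2\operatorname{Var}_p(f)$. Let $T$ be the optimal map from $p$ to $p'$, and $(p_t)$ the associated geodesic. We claim that
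$$
\int B_k(x,T(x))\,p(dx)\le\tau\,\mathrm{KL}(p'\|p)+\frac{\tau\alpha+L}2\,W_2^2(p,p'). \tag{4.3}
$$

To prove the claim, set $E(t)=\mathrm{KL}(p_t\|\rho)$ and $\Psi(t)=\int\psi_k^*\,dp_t$. Both $p$ and $p'$ have bounded densities with respect to $\rho$, so $E$ is finite on $[0,1]$ by (3.6). The form of $p$ gives
$$
\tau\,\mathrm{KL}(p_t\|p)=\tau\big(E(t)-E(0)\big)-\big(\Psi(t)-\Psi(0)\big). \tag{4.4}
$$
The left side is nonnegative. Hence, by (3.6),
$$
\frac{\Psi(t)-\Psi(0)}t\le\tau\,\frac{E(t)-E(0)}t\le\tau\big(E(1)-E(0)\big)+\frac{\tau\alpha}2W_2^2(p,p').
$$
As $t\to0$, the left side tends to $\int\nabla\psi_k^*(x)^\top(T(x)-x)\,p(dx)$ by dominated convergence. By (4.4) at $t=1$, we have $\tau(E(1)-E(0))=\tau\,\mathrm{KL}(p'\|p)+\Psi(1)-\Psi(0)$. Rearranging and adding $\frac L2W_2^2(p,p')$ to both sides proves (4.3).

We now build the pair. Draw $X\sim\mu_k$. Set $Y=T(X)$ with probability $w(X)$, and $Y=X$ otherwise. The law of $Y$ is
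$$
\nu=ap'+(1-w)\mu_k=(1+w\xi)\mu_k .
$$
Therefore
$$
\int f\,d(\nu-\mu_k)=ar\operatorname{Var}_p(f),\qquad\mathrm{KL}(\nu\|\mu_k)\le\int w^2\xi^2d\mu_k\le a\chi^2 .
$$
Since $B_k(x,x)=0$, inequality (4.3) and Lemma 3.1 give
$$
\mathbb E[B_k(X,Y)]=a\int B_k(x,T(x))\,p(dx)\le a\chi^2\Big(\tau+\frac{(\tau\alpha+L)P}\theta\Big).
$$
We have $1+\tau\le\tau/\theta$ and $\kappa=\tau+(\tau\alpha+L)P$. So the two penalty terms in $\mathcal E_k(f)$ add up to at most $a\chi^2\kappa/\theta$. Using (4.2) in the last step,
$$
\mathcal E_k(f)\ge\Big(r-\frac{r^2\kappa}\theta\Big)\,a\operatorname{Var}_p(f)=\frac\theta{4\kappa}\,a\operatorname{Var}_p(f)\ge\frac{\theta^2}{4\kappa}\operatorname{Var}_{\mu_k}(f).\qquad∎
$$

Under Assumptions 2.1 and 2.2, the two lemmas give the quadratic growth inequality announced in (1.4):
$$
\Phi_{\gamma^*}\Big(\sum_kf_k\Big)=\bar F(\psi^*+f)\ge\frac1A\sum_k\operatorname{Var}_{\mu_k}(f_k)\qquad\text{whenever }\max_k\operatorname{osc}f_k\le2\omega. \tag{4.5}
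$$
From here on, the marginals enter the argument only through (4.5).

**Lemma 4.3.** *Let Assumption 2.1 and inequality (4.5) hold. Then every admissible $\psi$ satisfies*
$$
\bar F(\psi)\le4(A+\omega)\sum_{k=1}^K\mathrm H^2(\mu_k,\gamma_k^\psi).
$$

*Proof.* Let $f=\psi-\psi^*$, so that $\operatorname{osc}f_k\le2\omega$. Adding constants to the $\psi_k$ changes neither side of the inequality. We may thus assume $\int f_k\,d\mu_k=0$, and then $|f_k|\le2\omega$.

Let $h_k=(d\gamma_k^\psi/d\mu_k)^{1/2}-1$, so that $\int h_k^2\,d\mu_k=\mathrm H^2(\mu_k,\gamma_k^\psi)$. By Young's inequality,
$$
\int f_k\,d(\gamma_k^\psi-\mu_k)=\int f_k\,(2h_k+h_k^2)\,d\mu_k\le\frac{\operatorname{Var}_{\mu_k}(f_k)}{2A}+2(A+\omega)\,\mathrm H^2(\mu_k,\gamma_k^\psi).
$$
Sum over $k$. The left side is then at least $\bar F(\psi)$ by (3.4), and the variance terms contribute at most $\bar F(\psi)/2$ by (4.5). ∎

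**Proof of Theorem 2.3.** Since $16e^2+4<125$, we have $4(A+\omega)\le1/\lambda^*$. All iterates are admissible, so with $\gamma^{(n)}=\gamma^{\psi^{(n)}}$, Lemma 4.3 gives
$$
\lambda^*\bar F(\psi^{(n)})\le\sum_k\mathrm H^2(\mu_k,\gamma_k^{(n)}). \tag{4.6}
$$

*Part (a), the random scan.* By (3.5), the bound $\mathrm H^2\le\mathrm{KL}$ and (4.6),
$$
\mathbb E\big[\bar F(\psi^{(n+1)})\mid\psi^{(n)}\big]=\bar F(\psi^{(n)})-\frac1K\sum_k\mathrm{KL}(\mu_k\|\gamma_k^{(n)})\le\Big(1-\frac{\lambda^*}K\Big)\bar F(\psi^{(n)}).
$$
Induction on $n$ gives the claim.

*Part (b), the cyclic scan.* It is enough to treat the first sweep. Let $D=F(\psi^{(0)})-F(\psi^{(K)})$. By (3.5), $\sum_{j=1}^K\mathrm H^2(\gamma^{(j)},\gamma^{(j-1)})\le D$. The $k$-th marginal of $\gamma^{(k)}$ is $\mu_k$, so
$$
\mathrm H(\mu_k,\gamma_k^{(0)})\le\mathrm H(\gamma^{(k)},\gamma^{(0)})\le\sum_{j=1}^k\mathrm H(\gamma^{(j)},\gamma^{(j-1)})\le\sqrt{KD}.
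$$
Inequality (4.6) now gives $\lambda^*\bar F(\psi^{(0)})\le K^2D$, which is the claimed contraction. ∎

To justify Remark 2.8, let $K=2$ and suppose that only $\mu_1$ satisfies Assumption 2.2. Since $\mathcal E_2\ge0$, inequality (4.5) holds with only the term $k=1$ on the right. After an update of $\psi_2$ we have $\gamma_2^\psi=\mu_2$, so the term $k=2$ vanishes in the second identity of (3.4). The proof of Lemma 4.3 then gives $\lambda^*\bar F(\psi)\le\mathrm{KL}(\mu_1\|\gamma_1^\psi)$, and (3.5) concludes.

## 5. Proof of the lower bounds

We work in the setting of Theorem 2.6, and let $X\sim\gamma^*$. By uniqueness, $\gamma^*$ is exchangeable. We first show that two coordinates are correlated up to an error of order $\varepsilon$.

**Lemma 5.1.** *There are $s\in(0,90\varepsilon]$ and a bounded function $u$ on $(0,1)$, with mean $0$ and variance $1$, such that $\mathbb E[u(X_j)\mid X_k]=(1-s)\,u(X_k)$ for all $j\ne k$.*

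*Proof.* Let $v=\mathbb E[(X_1-X_2)^2]$, so that $\mathbb E[U(X)]=(K-1)v/(4\varepsilon)$. The differential entropy of $X$ equals that of $(X_1,X_2-X_1,\dots,X_K-X_1)$. By subadditivity and the Gaussian maximum entropy bound,
$$
\mathrm{KL}(\gamma^*\|\mu)\ge-\frac{K-1}2\log(2\pi ev).
$$

We compare $\gamma^*$ with the following coupling. Split $(0,1)$ into $N=\lceil\varepsilon^{-1/2}\rceil$ equal intervals, pick one at random, and draw all coordinates independently and uniformly in it. The objective (1.1) takes the value $(K-1)\big(\frac1{24\varepsilon N^2}+\log N\big)$ at this coupling. Since $1\le\varepsilon N^2\le4$, the optimality of $\gamma^*$ shows that $y=v/\varepsilon$ satisfies
$$
\frac y4-\frac12\log(8\pi ey)\le\frac1{24}.
$$
The left side is increasing for $y\ge2$ and exceeds $1/24$ at $y=15$. Hence $v\le15\varepsilon$.

The operator $\varphi\mapsto\mathbb E[\varphi(X_2)\mid X_1=\cdot\,]$ has a bounded symmetric kernel, so it is compact and self-adjoint on the mean-zero functions of $L^2(0,1)$. Its Rayleigh quotient at $\varphi(x)=x-1/2$ is $1-6v\ge1-90\varepsilon>0$. It therefore has an eigenvalue $1-s\ge1-90\varepsilon$. A normalized eigenfunction $u$ is bounded because the kernel is bounded. Finally $s=\frac12\mathbb E[(u(X_1)-u(X_2))^2]>0$, because $(X_1,X_2)$ has a positive density. ∎

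**Proof of Theorem 2.6.** Take $s$ and $u$ from Lemma 5.1, and note that $s\le1/7$.

*Linearization.* For $a\in\mathbb R^K\setminus\{0\}$ and small $t>0$, start the algorithm at $\psi_k^{(0)}=\psi_k^*+ta_ku$. This is admissible for small $t$, because (1.2) gives $\operatorname{osc}\psi_k^*\le(K-1)/(2K\varepsilon)<\omega$. In terms of $f=\psi-\psi^*$, the update of the index $k$ reads
$$
f_k\leftarrow-\log\mathbb E\Big[e^{\sum_{j\ne k}f_j(X_j)}\,\Big|\,X_k=\cdot\,\Big].
$$
Fix $K$, $\varepsilon$ and $n$. Taylor expansion of this formula and of (3.4) gives, as $t\to0$,
$$
\psi_k^{(n)}=\psi_k^*+ta_k^{(n)}u+O(t^2),\qquad\bar F(\psi^{(n)})=\frac{t^2}2Q(a^{(n)})+O(t^3).
$$
The first remainder is in supremum norm, and both are uniform over the finitely many index sequences of length $n$. Here
$$
Q(a)=s\|a\|^2+(1-s)\Big(\sum_ja_j\Big)^2,
$$
and $a^{(n)}$ is produced from $a^{(0)}=a$ by exact coordinate minimization of $Q$, that is, $a_k\leftarrow-(1-s)\sum_{j\ne k}a_j$. It is thus enough to prove the three bounds for $Q(a^{(n)})$, with a prefactor larger than $1/2$.

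Introduce $z=-\frac{1-s}s\sum_ja_j$. The update of the index $k$ becomes
$$
a_k\leftarrow(1-s)a_k+sz,\qquad\text{and then}\qquad z\leftarrow a_k. \tag{5.1}
$$
Each update moves a coordinate by a fraction $s$ of the way toward the coordinate updated just before. The random scan therefore averages over the complete graph, while the cyclic scan averages only along a cycle.

*Parts (a) and (c).* Choose $a\in\{-1,0,1\}^K$ with $\sum_ja_j=0$ and at most one zero entry. Then $z=0$ initially, and $Q(a)\ge sK/2$.

The matrix of $Q$ has unit diagonal, and $a$ is an eigenvector with eigenvalue $s$. Under the random scan, it follows that $\mathbb E[a^{(n)}]=(1-s/K)^na$. By Jensen's inequality $\mathbb E[Q(a^{(n)})]\ge(1-s/K)^{2n}Q(a)$, which proves (a).

Under any scan, (5.1) keeps $z$ and all the $a_j$ in $[-1,1]$. An update lowers $Q$ by the square of the change in $a_k$, hence by at most $4s^2$. So $Q(a^{(n)})\ge\frac34Q(a)$ for $n\le K/(32s)$, which proves (c).

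*Part (b).* The function $Q$ is the example of [24]. We give a direct proof of the estimate that we need. Suppose that $\zeta\in\mathbb C\setminus\{1\}$ solves
$$
\zeta^K=1-s+s\zeta^{K-1}, \tag{5.2}
$$
and let $a_j=\zeta^{j-1}$. Equation (5.2) is equivalent to $(1-s)(\zeta^K-1)=-s\zeta^{K-1}(\zeta-1)$, so that $z=\zeta^{K-1}$. By (5.1), one sweep multiplies $a$ by $\zeta^K$. The recursion has real coefficients, so $m$ sweeps multiply $Q(\operatorname{Re}a)+Q(\operatorname{Im}a)$ by $|\zeta|^{2Km}$. For at least one of the real initializations $\operatorname{Re}a$ and $\operatorname{Im}a$, we therefore have
$$
Q(a^{(mK)})\ge|\zeta|^{2Km}Q(a^{(0)})>0 .
$$

It remains to find a root of (5.2) close to the unit circle. Let $\beta=s/(1-s)\le1/6$. With $\zeta=e^{w/K}$, equation (5.2) reads
$$
e^{-w}=1+\beta(1-e^{-w/K}).
$$
On the disc $|w-2\pi i|\le1$ we have $|1-e^{-w/K}|\le3$. Hence the continuous map $w\mapsto2\pi i-\log(1+\beta(1-e^{-w/K}))$ sends this disc into itself, and it has a fixed point $w=x+iy$ by Brouwer's theorem. The corresponding root satisfies $\zeta\ne1$, because $0<y/K<2\pi$.

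If $x\ge0$, then $|\zeta|\ge1$. Otherwise $\varrho=e^{-x/K}$ lies in $(1,\sqrt e\,]$, and
$$
\begin{aligned}
|\zeta|^{-2K}=e^{-2x}&=(1+\beta-\beta\varrho)^2+2\beta(1+\beta)\varrho\Big(1-\cos\frac yK\Big)\\
&\le1+\frac{\beta(1+\beta)\varrho\,y^2}{K^2}\le1+\frac{120s}{K^2}.
\end{aligned}
$$
In both cases $|\zeta|^{2Km}\ge e^{-120sm/K^2}$. Since $s\le90\varepsilon$, this proves (b). ∎

## Appendix A. Discrete marginals

**Proof of Corollary 2.7.** Let $\hat\mu_k=(\sigma_k)_\#\mu_k$, and let $\hat\gamma$ be the solution of (1.1) for these marginals. It suffices to prove (4.5) for $\hat\gamma$ with the constant $e^{16}A$. Lemma 4.3 and the proof of Theorem 2.3 then apply with $e^{-16}\lambda^*$.

Let $\hat\psi$ be the optimal potentials for the $\hat\mu_k$, defined at every point through (1.3). They are $G$-Lipschitz. Set $W=\sum_k\hat\psi_k-U$ and $\sigma=(\sigma_1,\dots,\sigma_K)$, so that $|W\circ\sigma-W|\le1$.

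The probability distribution $\eta=e^{W\circ\sigma}\mu$ has marginals $\mu_k$, and $\sigma_\#\eta=\hat\gamma$. The probability distribution $\gamma'\propto e^W\mu$ satisfies $e^{-2}\eta\le\gamma'\le e^2\eta$. Its marginals $\mu_k'$ thus lie between $e^{-2}\mu_k$ and $e^2\mu_k$, and they satisfy Assumption 2.2 with the parameters $\alpha$, $b+4$ and $e^4P$. By the form of its density, $\gamma'$ solves (1.1) for the marginals $\mu_k'$. So (4.5) holds for $\gamma'$ with the constant $e^{12}A$.

For bounded $h$, we have
$$
\Phi_\gamma(h)=\min_{z\in\mathbb R}\int\big(e^{h-z}-1-(h-z)\big)\,d\gamma .
$$
The integrand is nonnegative, so $\Phi_\eta\ge e^{-2}\Phi_{\gamma'}$. If $\operatorname{osc}f_k\le2\omega$ for all $k$, we conclude that
$$
\Phi_{\hat\gamma}\Big(\sum_kf_k\Big)=\Phi_\eta\Big(\sum_kf_k\circ\sigma_k\Big)\ge\frac1{e^{14}A}\sum_k\operatorname{Var}_{\mu_k'}(f_k\circ\sigma_k)\ge\frac1{e^{16}A}\sum_k\operatorname{Var}_{\hat\mu_k}(f_k).\qquad∎
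$$

## Appendix B. The unregularized limit

Because $A$ is affine in $1/\varepsilon$, inequality (4.5) has a nontrivial limit as $\varepsilon\to0$. This yields a multi-marginal counterpart of the stability estimate for potentials of [12], with a constant independent of $K$.

For a cost $c$ and marginals $\nu=(\nu_k)$, let
$$
F_0^\nu(\varphi)=\sup_{\mathcal X}\Big(\sum_k\varphi_k-c\Big)-\sum_k\int\varphi_k\,d\nu_k .
$$
By *Kantorovich potentials* $\varphi^\nu$ we mean a bounded minimizer of $F_0^\nu$ such that $\varphi_k=\inf_{x_{-k}}(c-\sum_{j\ne k}\varphi_j)$ for all $k$.

**Proposition B.1.** *Let the sets $\mathcal X_k$ be bounded, and let the $\mu_k$ satisfy Assumption 2.2 with $\alpha=b=0$. Let $c$ satisfy Assumption 2.1 with constants $\omega>0$ and $L$, and let $\|\nabla_kc\|\le G$ for all $k$. Then, for arbitrary distributions $\nu_k$ on $\mathcal X_k$,*
$$
\sum_k\operatorname{Var}_{\mu_k}(\varphi_k^\nu-\varphi_k^\mu)\le8e^2G\,(\omega+LP)\sum_kW_1(\mu_k,\nu_k).
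$$

*Proof.* Let $\mathcal C$ be the set of tuples of $G$-Lipschitz functions with oscillation at most $\omega$. It contains all Kantorovich potentials. Let $F_\varepsilon$ and $\psi^\varepsilon$ be the dual objective and the optimal potentials for $U=c/\varepsilon$ and the marginals $\mu_k$. Then $\varepsilon\psi^\varepsilon\in\mathcal C$, and (4.5) gives, for $\varphi\in\mathcal C$,
$$
\varepsilon F_\varepsilon(\varphi/\varepsilon)-\varepsilon F_\varepsilon(\psi^\varepsilon)\ge\frac{\sum_k\operatorname{Var}_{\mu_k}(\varphi_k-\varepsilon\psi_k^\varepsilon)}{4e^2(\varepsilon+\omega+LP)}.
$$
After subtracting constants, $\varepsilon\psi^\varepsilon$ converges uniformly along a sequence $\varepsilon\to0$ to some $\varphi^0\in\mathcal C$, by the Arzelà–Ascoli theorem. The maps $\varphi\mapsto\varepsilon F_\varepsilon(\varphi/\varepsilon)$ are Lipschitz for the supremum norm, uniformly in $\varepsilon$. They converge pointwise on $\mathcal C$ to $F_0^\mu$, because $\mu$ has full support. Hence
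$$
\sum_k\operatorname{Var}_{\mu_k}(\varphi_k-\varphi_k^0)\le4e^2(\omega+LP)\big(F_0^\mu(\varphi)-F_0^\mu(\varphi^0)\big),\qquad\varphi\in\mathcal C .
$$
Taking $\varphi=\varphi^\mu$ shows that $\varphi^0=\varphi^\mu$ up to constants. Now take $\varphi=\varphi^\nu$. Since $F_0^\nu(\varphi^\nu)\le F_0^\nu(\varphi^\mu)$,
$$
F_0^\mu(\varphi^\nu)-F_0^\mu(\varphi^\mu)\le\sum_k\int(\varphi_k^\nu-\varphi_k^\mu)\,d(\nu_k-\mu_k)\le2G\sum_kW_1(\mu_k,\nu_k).\qquad∎
$$
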